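# On the Burn-in of Discriminative Models, and a Log-Star Threshold for ℓ∞-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Two classes drawn from an exponential family with unknown base measure obey a logistic model, whose coefficient vector is the difference of the two natural parameters. We ask how many samples any estimator needs to recover this difference in $\ell_\infty$ norm, without sparsity. We assume that the difference has bounded $\ell_2$ norm, that the features are well conditioned, and that the $L^q$ norms of their unit projections grow at most like $q^r$. For $r>2$, uniformly consistent estimation from $n$ samples in dimension $p$ is possible if and only if $\log^*p-\log^*(p/n)\to\infty$. For $1/2\le r\le2$, it is possible if and only if $n\ge p^{1-o(1)}$. Both lower bounds hold even when the two classes have identity covariance, a case in which the Gaussian generative model needs only $n\gg\log p$.

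## 1 Introduction

Suppose that a label $Y\in\{\pm1\}$ selects one of two members of an exponential family, and that we want the difference $\theta^*\in\mathbb R^p$ of their natural parameters. A generative method specifies the base measure and fits each class. A discriminative method leaves the base measure unspecified and fits the logistic model for $Y$ given the features. The classical comparisons are due to Efron [1] and Ng and Jordan [2].

Prasad, Niculescu-Mizil and Ravikumar [3] compare the two in $\ell_\infty$ norm. Their guarantees start after a burn-in governed by the separability of the loss. For isotropic Gaussian classes, the generative estimator needs order $\log p$ samples. Their bound for logistic regression needs order $s^2\log p$ samples, where $s$ is the sparsity of $\theta^*$, under incoherence conditions.

These are sufficient conditions for two particular estimators. We ask about the discriminative *model*: if the base measure is unknown and $\theta^*$ may be dense, when does $\ell_\infty$-consistency first become possible? For bounded $\|\theta^*\|_2$ and well-conditioned features whose projections have tails at most of order $\exp(-ct^{1/r})$, the answer is given by the last two rows below.

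| Model | Consistency is possible exactly when |
|---|---|
| Generative, isotropic Gaussian (classical) | $n/\log p\to\infty$ |
| Discriminative, $1/2\le r\le2$ | $n\ge p^{1-o(1)}$ |
| Discriminative, $r>2$ | $\log^*p-\log^*(p/n)\to\infty$ |

The last row is our main result. It allows $p/n$ to diverge, but only more slowly than every iterated logarithm of $p$. We also show that the number of logarithms at a fixed accuracy $\varepsilon$ is of order $\log^*(1/\varepsilon)$.

The transition is at $r=2$, although polynomial approximation on the line breaks down beyond $r=1$. The reason is that a correct logistic model forces the margin to have an exponential left tail, so that only one tail is heavy.

The closest earlier work is by Kong and Valiant [4]. They estimate the best achievable prediction error from $p^{1-c(\varepsilon)}$ samples, in linear regression and in logistic regression with Gaussian covariates. Their lower bounds of this order come from an unknown covariance. Lu [5] studies linear functionals of dense linear models with $p>n$. Sur and Candès [6] analyze the logistic MLE for Gaussian designs with $p$ proportional to $n$. In that regime, Chen, Liu and Mukherjee [7] estimate individual coefficients at rate $n^{-1/2}$. They assume a Gaussian design, or a linear image of independent sub-Gaussian coordinates together with delocalized coefficients, and they need the covariance to be known when $p>n$. We obtain only consistency, but assume only moment bounds on the design, and we locate the exact threshold.

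Several of our tools are borrowed. Unbiased estimation of polynomial approximations, paired with moment matching, goes back to [8, 9], and our tree statistics extend the path statistics of [4]. Hiding a moment-matched law in a random direction is from [10]. Bounding overlaps by a conditional second moment is as in [11]. The chain in our lower bound resembles Nesterov's construction for first-order methods [12]. The complex analysis belongs to the classical Stieltjes moment problem; see [13].

## 2 Background and Setup

Let $X\in\mathbb R^p$ be the vector of sufficient statistics, with class-conditional laws proportional to $e^{\langle\theta_y,x\rangle}h(dx)$. With $\sigma(u)=1/(1+e^{-u})$, Bayes' rule gives
$$\mathbb P(Y=y\mid X)=\sigma(y\langle\theta^*,X\rangle).\tag{1}$$
An intercept is handled by a constant coordinate of $X$. Conversely, every law satisfying (1) arises from some $h$.

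**Definition 1.** For $r\ge1/2$, the class $\mathcal P_p(r,L)$ consists of the laws satisfying (1) with $\|\theta^*\|_2\le L$ such that, for all unit vectors $a$ and all $q\ge2$,
$$\mathbb E\langle a,X\rangle^2\ge1/L,\qquad\|\langle a,X\rangle\|_{L^q}\le Lq^r.$$

Linear and quadratic features of a Gaussian vector, the two examples in [3], have tail exponents $r=1/2$ and $r=1$.

For $\varepsilon\le1/4$, let $n^*(\varepsilon,p)$ be the least number of i.i.d. samples for which some estimator satisfies
$$\sup_{\mathcal P_p(r,L)}\mathbb P(\|\hat\theta-\theta^*\|_\infty>\varepsilon)\le\varepsilon.$$
The estimator may use $r$, $L$ and $\varepsilon$. We call a law *isotropic* if $Y$ is uniform and $\operatorname{Cov}(X\mid Y)=I$.

**Notation.** We write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, and $\log^*x=\min\{k\ge0:\log^{(k)}x\le1\}$. The standard normal density is $\varphi$. Constants $c,C>0$ may change between lines, and depend only on $r$ and $L$ unless stated otherwise. Throughout, $L\ge L_0(r)$, where $L_0(r)\ge2$ is the constant in Lemma 4.

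Put $Z=YX$, $\ell(u)=\log(1+e^{-u})$ and $\mathcal L(\theta)=\mathbb E\,\ell(\langle\theta,Z\rangle)$, so that $\nabla\mathcal L(\theta^*)=0$. By the Cauchy–Schwarz and Chebyshev inequalities, there is a constant $u_0$ such that
$$\mathbb E\big[\langle a,Z\rangle^2\,\mathbf 1\{|\langle\theta,Z\rangle|\le u_0\}\big]\ge\frac1{2L}\qquad(\|a\|_2=1,\ \|\theta\|_2\le2L).\tag{2}$$
Hence $\kappa_0I\preceq\nabla^2\mathcal L(\theta)\preceq\kappa_1I$ whenever $\|\theta-\theta^*\|_2\le L$, with $\kappa_0=\ell''(u_0)/(2L)$ and a constant $\kappa_1$. If also $\|V-\nabla\mathcal L(\theta)\|_2\le\kappa_0\Delta/2$, then $\theta^+=\theta-V/\kappa_1$ satisfies
$$\|\theta^+-\theta^*\|_2-\Delta/2\le(1-\kappa_0/\kappa_1)\big(\|\theta-\theta^*\|_2-\Delta/2\big).\tag{3}$$
We also use the bound $\|\mathbb E[FZ]\|_2\le C\|F\|_{L^2}$ for scalar random variables $F$.

## 3 Tree Functionals

When $n\ll p$, an empirical gradient is far from its mean in $\ell_2$ norm. We therefore run population gradient descent symbolically, representing each iterate by a formula that can be estimated without bias.

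**Definition 2.** Take a finite rooted tree with a known function $g_w:\mathbb R^p\to[0,1]$, called a *gate*, at each node $w$. Define node values recursively by
$$u_w=\mathbb E\Big[g_w(Z)\prod_{w'\text{ child of }w}\langle u_{w'},Z\rangle\,Z\Big].$$
A *tree functional* $\vartheta$ is a linear combination of root values with known coefficients. It has *size at most $D$* if the total number of nodes and the sum of the absolute coefficients are both at most $D$.

Given $N$ samples, assign each node its own $\lfloor N/D\rfloor$ samples and replace each expectation by the corresponding average. Call the result $\hat\vartheta$.

**Lemma 1.** *Let $\vartheta$ have size at most $D\ge2$, let $2D\le N\le p$ and $\delta\in(0,1/2)$, and put $B=(pD/(N\delta))^{CD^2}$. Call $q$ admissible if $4\le q\le(N/2D)^{1/(CD)}$. There is an event $E$ with $\mathbb P(E^c)\le\delta$ such that, for all $a\in\mathbb R^p$ and all admissible $q$,*
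$$\|\langle a,\hat\vartheta-\vartheta\rangle\mathbf 1_E\|_{L^q}\le B\|a\|_2\sqrt{q/p}.$$
*In particular, if $4$ is admissible, then $\mathbb P(\|\hat\vartheta-\vartheta\|_\infty>\varepsilon)\le\delta+16B^4/(p\varepsilon^4)$.*

A gradient step involves the nonpolynomial function $\ell'$. Under heavy tails, polynomial approximations of $\ell'$ can fail because of rare large values of $\langle\vartheta,Z\rangle$. The estimate $\hat\vartheta$ is too noisy to evaluate this inner product, but it is good enough to screen out those values.

**Lemma 2.** *Fix $\gamma\in(0,1/2)$ and finitely many Lipschitz functions $\psi_j:\mathbb R\to[-1,1]$. There is a constant $A$, depending only on these and on $r,L$, with the following property. In the setting of Lemma 1 with $\delta=\gamma$, let $\|\vartheta\|_2\le2L$ and $k=\lceil AB^2\rceil$, and suppose that $4k$ is admissible. Then there are known polynomials $f_j$, of degree less than $k$ and with absolute coefficients summing to at most $A$, and a gate $g$ computed from $\hat\vartheta$, such that with probability at least $1-2\gamma$,*
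$$\max_j\big\|g(Z)f_j(\langle\vartheta,Z\rangle)-\psi_j(\langle\vartheta,Z\rangle)\big\|_{L^4}\le\gamma.$$
*Here the norm is taken over a fresh copy of $Z$.*

Each new gate costs a bounded number of exponentiations in size. This is the source of the iterated logarithms in the upper bound.

## 4 A General Framework for Lower Bounds

We build laws in which each hidden direction can be found only with the help of the previous one. The basic component is a real variable $s$ and a bit $b$ whose dependence is invisible to moments.

Let $\zeta$ have density proportional to $\exp(-|s|^{1/r})$, and let $\xi$ be an independent standard normal. For $\tau\in(0,1/2]$ we consider two cases:

- **(a)** $r=1/2$, $3\le K<\infty$, and $H=\varphi$.
- **(b)** $r>2$, $K=\infty$, and $H$ is the density of $\xi+\tau\zeta$.

In both, $H_y(s)=2\sigma(y\tau s)H(s)$ is a probability density.

**Lemma 3.** *There is $\bar\tau\in(0,\tau/2]$ such that, for all $\tau',\beta\in[0,\bar\tau]$, there are probability densities $P_\pm$ on $\mathbb R\times\{\pm1\}$ satisfying:*

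1. $0<P_y(s,b)\le2H(s)$;
2. $\log\big(P_+(s,b)/P_-(s,b)\big)=\tau s-\tau'b$;
3. $\int s^aP_y(s,b)\,ds=\frac{1+y\beta b}2\int s^aH_y(s)\,ds$ *for all integers $0\le a<K$.*

*In case (b) one may take $\bar\tau=\exp(-\tau^{-C})$, with $C$ depending only on $r$.*

**The chain.** In case (a), take $J=1$ and $\tau_1=1/2$. In case (b), take any $J\ge1$ and $\tau_1=\min\{1/2,(\mathbb E\zeta^2)^{-1/2}\}$. Let $\tau_{j+1}$ be the value of $\bar\tau$ for $\tau_j$. The mean of $H_+$ at $\tau=\tau_j$ is
$$\mu_j=\int s\tanh(\tau_js/2)H(s)\,ds\in[0,\tau_j].$$
Set $\beta_j=\mu_{j+1}$ for $0\le j<J$, and $\beta_J=0$.

Draw $Y$ uniformly. Given $Y=y$, draw the following independently:

- a bit $b_0$ with law $\sigma(-y\tau_1b_0)$;
- for $1\le j\le J$, a pair $(s_j,b_j)\sim P_y$ with parameters $(\tau,\tau',\beta)=(\tau_j,\tau_{j+1},\beta_j)$.

Put $t_j=(s_j-b_{j-1})/a_j$, where $a_j^2=\operatorname{Var}(s_j-b_{j-1}\mid Y)\in[3/4,3]$ does not depend on $Y$. Let $d=\lfloor(p-1)/J\rfloor$. For unit vectors $v_j\in\mathbb R^d$ and independent $\xi_j\sim N(0,I_d)$, define
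$$X^{(j)}=t_jv_j+(I-v_jv_j^\top)\xi_j,\qquad X=(b_J,X^{(1)},\dots,X^{(J)}).$$
Pad $X$ to length $p$ with independent standard normals.

**Lemma 4.** *Every chain is isotropic and lies in $\mathcal P_p(r,L_0(r))$, where $L_0(r)$ does not depend on $J$ or $K$. The first coordinate of its parameter $\theta^*$ is $-\tau_{J+1}$.*

Now draw the $v_j$ independently and uniformly, and then draw $n$ samples. Let $\mathcal D_j$ consist of all labels and all blocks $X^{(1)},\dots,X^{(j)}$. Let $\mathbf b_j\in\{\pm1\}^n$ collect the bits of level $j$, and define
$$\pi_j(\mathbf b_j)=\prod_{i=1}^n\frac{1+Y_i\beta_jb_{j,i}}2,\qquad\Lambda_j=\frac{\mathbb P(\mathbf b_j\mid\mathcal D_j)}{\pi_j(\mathbf b_j)}.$$
Put $c_*=1/(20r+5)$, and call a probability *negligible* if it is $O(\exp(-n^{c_*}))$. Level $j$ is *$\eta$-hidden* if $\mathbb P(\log\Lambda_j>n\eta)$ is negligible. Since $\Lambda_0\le4^n$, level $0$ is $2$-hidden.

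**Lemma 5.** *Fix a chain, and let $p\to\infty$ with $\sqrt p\le n=o(p)$. Suppose that level $j-1$ is $\eta$-hidden, where $\eta\le2$. For an integer $1\le k\le K$, put*
$$\rho=\max\{2(n\eta/d)^{1/4},\,n^{-c_*/2}\},\qquad\eta'=(Ck^r\sqrt\rho)^{k/2}+n^{-2}.$$
*Here $\eta$ and $k$ may depend on $p$, and $C$ depends only on the chain. Then $\mathbb E\log\Lambda_j\le n\eta'$ for large $p$, and level $j$ is $(\eta'+2n^{-1/4})$-hidden.*

These lemmas give lower bounds as follows. Suppose that $\mathbb E\log\Lambda_J\to0$. Since $\beta_J=0$, Pinsker's inequality puts the data within $o(1)$ in total variation of data whose first coordinates are independent fair signs. Negating the first coordinate therefore changes the law of the data by $o(1)$. It also preserves isotropy and the class, and changes $\theta_1^*$ to $+\tau_{J+1}$. Hence
$$\mathbb E\log\Lambda_J\to0\quad\Longrightarrow\quad n^*(\varepsilon,p)>n\ \text{ for all }\varepsilon<\tau_{J+1}\text{ and large }p.\tag{4}$$

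In case (b), property 3 shows that this negation preserves *every* mixed moment of $(X,Y)$. So for $r>2$ the moments do not identify $\theta^*$, and tree functionals without gates cannot suffice.

## 5 ℓ∞ Sample Complexity of the Discriminative Model

**Theorem 1.** *Let $1/2\le r\le2$. For every $\varepsilon\in(0,1/4]$ there is $c>0$ such that $n^*(\varepsilon,p)\le p^{1-c}$ for large $p$. For every $c>0$ there is $\varepsilon>0$ such that $n^*(\varepsilon,p)\ge p^{1-c}$ for large $p$, even if only isotropic laws are allowed.*

Beyond $r=2$, the polynomial saving is lost at small accuracies.

**Theorem 2.** *Let $r>2$. There are $c,C,\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$ and all $p\ge p_0(\varepsilon,r,L)$,*
$$\frac p{\log^{(\lceil c\log^*(1/\varepsilon)\rceil)}p}\ \le\ n^*(\varepsilon,p)\ \le\ \frac p{\log^{(\lceil C\log^*(1/\varepsilon)\rceil)}p}.$$
*The lower bound holds even if only isotropic laws are allowed.*

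**Corollary 1.** *Let $p\to\infty$. There are estimators based on $n_p$ samples with $\|\hat\theta-\theta^*\|_\infty\to0$ in probability, uniformly over $\mathcal P_p(r,L)$, if and only if:*

- $\liminf\,(\log n_p)/\log p\ge1$, *when $1/2\le r\le2$;*
- $\log^*p-\log^*(p/n_p)\to\infty$, *when $r>2$.*

In particular, $n=\delta p$ samples suffice for every fixed $\delta>0$ and every $r$. For Gaussian classes with identity covariance, $\theta^*$ is the difference of the class means, and $n\gg\log p$ suffices. Since our lower bounds also have identity covariances, the whole gap is caused by not knowing the shape of the base measure.

## 6 Conclusion

Without sparsity, the discriminative model has a burn-in that no estimator avoids. It is sublinear in $p$, but for $r>2$ only by an iterated logarithm. The results are asymptotic, with very large $p_0$, and the estimators are not meant for practical use. We have not determined the best constants in Theorem 2, or the threshold when $\theta^*$ is sparse.

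## A Proof of Theorem 1

*Proof.* There are three steps:

- approximating by polynomials under a weight with one exponential tail;
- replacing $\ell$ by a convex polynomial;
- applying (4) to a chain with one level.

**Step 1.** For $a>0$, let $W(u)=e^{-a|u|}$ for $u<0$ and $W(u)=e^{-a\sqrt u}$ for $u\ge0$. We claim that $\{fW:f\text{ a polynomial}\}$ is dense in $C_0(\mathbb R)$.

Let $\nu$ be a finite signed measure annihilating this set, and put $F(z)=\int e^{-zu}W(u)\,\nu(du)$. This function is bounded and continuous on the strip $0\le\operatorname{Re}z\le a/2$, and analytic inside it. All moments of $W\nu$ vanish, so Taylor's theorem gives, for real $t$ and $k\ge1$,
$$|F(it)|\le\frac{|t|^k}{k!}\int|u|^kW\,d|\nu|\le(C'k|t|)^k,$$
where $C'$ depends on $a$ and $\nu$. Taking $k=\lfloor1/(eC'|t|)\rfloor$ for small $|t|$ shows that $\int_{-1}^1\log|F(it)|\,dt=-\infty$.

A nonzero bounded analytic function on the disc has log-integrable boundary modulus. By conformal mapping, $F\equiv0$. Hence $\nu=0$, and the claim follows from the Hahn–Banach theorem.

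**Step 2.** Let $U=\langle\theta^*,Z\rangle$. By (1), $\mathbb P(U<-u)\le\sigma(-u)\le e^{-u}$ for $u>0$. Since $r\le2$, we also have $\mathbb Ee^{c\sqrt{|U|}}\le C$. We may therefore fix $a$ so that $\mathbb E[U^2W(U)^{-4}]\le C$ throughout the class.

Given $\gamma\in(0,1)$, Step 1 provides a polynomial $f$ with $|f-\sqrt{\ell''}|\le\gamma/W$. Let $\tilde\ell$ be a polynomial with $\tilde\ell''=f^2$ and $\tilde\ell'(0)=\ell'(0)$. Then
$$|\tilde\ell''-\ell''|\le2\gamma/W^2,\qquad|\tilde\ell'(u)-\ell'(u)|\le2\gamma|u|/W(u)^2.$$

Put $\tilde{\mathcal L}(\theta)=\mathbb E\,\tilde\ell(\langle\theta,Z\rangle)$. The second bound gives $\|\nabla\tilde{\mathcal L}(\theta^*)\|_2\le C\gamma$. For small $\gamma$, the first bound, the inequality $\tilde\ell''\ge0$ and (2) give
$$\tfrac12\kappa_0I\preceq\nabla^2\tilde{\mathcal L}(\theta)\preceq\kappa_\gamma I\qquad(\|\theta-\theta^*\|_2\le L),$$
where $\kappa_\gamma$ depends only on $\gamma,r,L$. A gradient step on $\tilde{\mathcal L}$ of length $1/\kappa_\gamma$ thus satisfies
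$$\|\theta^+-\theta^*\|_2\le\Big(1-\frac{\kappa_0}{2\kappa_\gamma}\Big)\|\theta-\theta^*\|_2+\frac{C\gamma}{\kappa_\gamma}.$$

Take $\gamma$ to be a small multiple of $\varepsilon$ and start from $0$. The iterates stay within $L$ of $\theta^*$, and come within $\varepsilon/2$ after a number of steps depending only on $\varepsilon,r,L$. Because $\tilde\ell'$ is a polynomial, the last iterate is a tree functional whose size $D$ does not depend on $p$.

Apply Lemma 1 with $N=\lfloor p^{1-c}\rfloor$, $\delta=\varepsilon/2$ and accuracy $\varepsilon/2$. If $c$ is small in terms of $D$, then $B^4=o(p)$. This proves the upper bound.

**Step 3.** We may assume $c<1/2$. Take $n=\lceil p^{1-c}\rceil$ and the chain of case (a), which lies in the class for every $r\ge1/2$. Choose $K>\max\{16/c,8/c_*\}$, and apply Lemma 5 with $\eta=2$ and $k=K$. Here $\rho=O(n^{-c/4}+n^{-c_*/2})$, so
$$\mathbb E\log\Lambda_1=O(n\rho^{K/4}+1/n)\to0.$$
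Now (4) gives the lower bound. $\square$

## B Proof of Theorem 2

*Proof.* There are four steps:

- defining a stage of descent that uses one new gate;
- showing that $O(\log^*(1/\varepsilon))$ stages suffice;
- bounding the sizes of the resulting functionals;
- iterating Lemma 5.

**Step 1.** Put $\psi_j=\ell^{(j+1)}/j!$, where $\ell^{(j+1)}$ is a derivative. Since $|\ell'(z)|\le1$ for $|\operatorname{Im}z|\le1$, Cauchy's estimate shows that each $\psi_j$ is Lipschitz and bounded by $1$ on $\mathbb R$.

A stage starts from an integer $m\ge1$ and a tree functional $\vartheta$ with $\|\vartheta-\theta^*\|_2\le L$. We condition on all earlier batches, so the gates of $\vartheta$ are fixed. Apply Lemma 2 to $\psi_0,\dots,\psi_{m-1}$ with a fresh batch of $N$ samples, and define
$$V(\theta)=\mathbb E\Big[g(Z)\sum_{j<m}f_j(\langle\vartheta,Z\rangle)\langle\theta-\vartheta,Z\rangle^jZ\Big].$$
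The stage iterates $\theta\leftarrow\theta-V(\theta)/\kappa_1$, starting at $\vartheta$. Every iterate is a tree functional whose description is obtained without further data.

The Taylor remainder of $\ell'$ is at most $|\langle\theta-\vartheta,Z\rangle|^m$. So when Lemma 2 succeeds, Hölder's inequality gives
$$\|V(\theta)-\nabla\mathcal L(\theta)\|_2\le C\big(L(2m)^r\|\theta-\vartheta\|_2\big)^m+C_m\gamma\tag{5}$$
for all $\theta$ with $\|\theta-\vartheta\|_2\le2L$. We take $\gamma$ sufficiently small in terms of $\varepsilon,r,L$.

**Step 2.** Let $\Delta_0$ be a small constant depending only on $r,L$. Start from $0$, and run stages with $m=1$ and one step each. Each step is taken at $\theta=\vartheta$, where the first term of (5) vanishes. By (3), at most $C$ such stages bring us within $\Delta_0$ of $\theta^*$.

Now suppose that $\|\vartheta-\theta^*\|_2\le\Delta\le\Delta_0$. Take
$$m=\Big\lfloor\tfrac12(4L\Delta)^{-1/r}\Big\rfloor,\qquad\Delta'=\exp(-\Delta^{-1/(2r)}).$$
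For $\|\theta-\theta^*\|_2\le\Delta$, the right side of (5) is at most $C2^{-m}+C_m\gamma$. If $\Delta_0$ and $\gamma$ are small, this is at most $\kappa_0\Delta'/2$, and $\Delta'\le\Delta$. By (3), the iterates stay within $\Delta$ of $\theta^*$, and come within $\Delta'$ after a number of steps independent of $p$.

Two such stages replace $1/\Delta$ by at least $e^{1/\Delta}$. Hence a total of $T\le C\log^*(1/\varepsilon)$ stages gives $\ell_2$ error at most $\varepsilon/2$. They all succeed with probability at least $1-2T\gamma\ge1-\varepsilon/2$.

**Step 3.** Suppose that $p/N$ and the size of $\vartheta$ are at most $x$, where $x$ is large in terms of $\varepsilon$. The degree bound in Lemma 2 then satisfies $k\le\exp(x^3)$.

If an iterate has size at most $D'\ge x$, expanding $V$ shows that the next has size at most $(x^kD')^{C_\varepsilon}$. The number of steps in a stage is bounded in terms of $\varepsilon$. So the stage ends with size at most $x^{C'_\varepsilon k}\le\exp^{(3)}(x)$.

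Take $n=\lfloor p/\log^{(3T+3)}p\rfloor$, and use $T+1$ batches of size $N=\lfloor n/(T+1)\rfloor$. For large $p$ we may begin with $x=\log^{(3T+2)}p$. All sizes and degrees are then at most $\log\log p$. Consequently every required moment order is admissible, and $B=p^{o(1)}$ throughout.

Lemma 1, applied to the last batch with $\delta=\varepsilon/4$, estimates the final functional within $\varepsilon/2$ in $\ell_\infty$ norm with probability at least $1-\varepsilon/2$. This proves the upper bound.

**Step 4.** Fix $m\ge1$. Take $n=\lceil p/\log^{(m)}p\rceil$ and the chain of case (b) with $J=2m+1$. Apply Lemma 5 level by level, and write $\rho_j$ for the value of $\rho$ at level $j$.

Choose $k=\lfloor c'\rho_j^{-1/(2r)}\rfloor$, with $c'$ small in terms of the chain. Then level $j$ is $(e^{-k/2}+3n^{-1/4})$-hidden. For large $p$ this gives
$$\frac1{\rho_1}\ge(\log^{(m)}p)^{1/5},\qquad\frac1{\rho_{j+1}}\ge\min\big\{\exp(\rho_j^{-1/(3r)}),\,n^{c_*/2}\big\}.$$
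For large $x$, two applications of $u\mapsto\exp(u^{1/(3r)})$ carry $x^{1/5}$ above $e^x$. Every two levels therefore remove one logarithm, and $\rho_J=n^{-c_*/2}$. At level $J$, take instead a fixed $k>8/c_*$ to obtain $\mathbb E\log\Lambda_J\to0$.

By (4), $n^*(\varepsilon,p)>p/\log^{(m)}p$ whenever $\varepsilon<\tau_{2m+2}$ and $p$ is large. Finally, $1/\tau_{j+1}=\exp(\tau_j^{-C})$ implies $\log^*(1/\tau_{2m+2})\le Cm$. For small $\varepsilon$ we may thus take $m=\lceil c\log^*(1/\varepsilon)\rceil$. $\square$

## C Proof of Corollary 1

*Proof.* By a diagonal argument, uniform consistency is possible exactly when, for every $\varepsilon$, eventually $n_p\ge n^*(\varepsilon,p)$. The first case now follows from Theorem 1.

In the second case, Theorem 2 turns the condition into the following: for every $k$, eventually $p/n_p\le\log^{(k)}p$. This is equivalent to the stated limit, because $\log^*$ is nondecreasing and $\log^*(\log^{(k)}p)=\log^*p-k$ for large $p$. $\square$

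## D Proof of Lemma 1

*Proof.* Let $m=\lfloor N/D\rfloor$ and $\lambda=p/N$, so that $p/m\le2\lambda D$. By Hölder's inequality, for $q\ge2$,
$$\Big\|\prod_{i=1}^k\langle a_i,Z\rangle\Big\|_{L^q}\le\big(L(qk)^r\big)^k\prod_{i=1}^k\|a_i\|_2.\tag{6}$$
If $w$ has $k$ children, splitting into squared mean and variance gives
$$\mathbb E\big[\|\hat u_w\|_2^2\mid\text{children}\big]\le D^{C(k+1)}(1+p/m)\prod_{w'}\|\hat u_{w'}\|_2^2.$$
Disjoint subtrees use independent samples. By induction, $\mathbb E\hat u_w=u_w$ and $\mathbb E\|\hat u_w\|_2^2\le(\lambda D)^{CD}$.

Put $R=(\lambda D/\delta)^{CD}$ and $E=\{\max_w\|\hat u_w\|_2\le R\}$. Markov's inequality gives $\mathbb P(E^c)\le\delta$, and Jensen's inequality gives $\|u_w\|_2\le R$.

Now replace expectations by averages one node at a time, in depth-first order with children before parents. The replacement at $w$ changes the inner product of $a$ with the root value by a centered average of $m$ copies of
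$$\chi=g_w(Z)\langle b,Z\rangle\prod_{w'\text{ child of }w}\langle\hat u_{w'},Z\rangle.$$
Here $b$ is obtained from $a$ by applying, for each proper ancestor of $w$, a matrix of the form $\mathbb E[g(Z)\prod\langle u',Z\rangle ZZ^\top]$. The vectors $u'$ are the current values of that ancestor's children off the path to $w$. Each is either a population value or a previously computed estimate.

Condition on the samples of all earlier nodes, and restrict to the event that their estimates have norm at most $R$. This event contains $E$ and is independent of the samples of $w$. By (6), $\|\chi\|_{L^q}\le(qDR)^{CD}\|a\|_2$ for $q\ge2$.

Rosenthal's inequality, in the form of [14], states that for i.i.d. $\chi_i$,
$$\Big\|\sum_{i\le m}(\chi_i-\mathbb E\chi)\Big\|_{L^q}\le C\big(\sqrt{qm}\,\|\chi\|_{L^2}+qm^{1/q}\|\chi\|_{L^q}\big).$$
For admissible $q$ we have $m^{1/q}\le m^{1/4}$ and, if the constant defining admissibility is large enough, $q^{CD+1}\le m^{1/4}$. Each replacement therefore contributes at most $(DR)^{CD}\|a\|_2\sqrt{q/m}$.

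Summing over nodes with their coefficients proves the first claim. The second follows from $q=4$ and a union bound over coordinates. $\square$

## E Proof of Lemma 2

*Proof.* Let $\gamma'>0$ be small. Convolve each $\psi=\psi_j$ with a sufficiently concentrated probability density whose Fourier transform is supported in some interval $[-\omega,\omega]$. The result $\tilde\psi$ satisfies $|\tilde\psi-\psi|\le\gamma'$. By Bernstein's inequality for band-limited functions, its $i$-th derivative is bounded by $\omega^i$.

Let $f$ be the Taylor polynomial of $\tilde\psi$ at $0$ of degree $k-1$. Its absolute coefficients sum to at most $e^\omega$, and $|f(x)-\tilde\psi(x)|\le(e\omega|x|/k)^k$. Define
$$g(z)=\mathbf 1\{\|z\|_2^2\le A_1p,\ |\langle\hat\vartheta,z\rangle|\le A_2B\}.$$
Fix $z$ with $\|z\|_2^2\le A_1p$, and write $x=\langle\vartheta,z\rangle$ and $\chi=\langle\hat\vartheta-\vartheta,z\rangle$. Lemma 1 gives $\|\chi\mathbf 1_E\|_{L^q}\le B\sqrt{A_1q}$ for admissible $q$. By Markov's inequality,
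$$\mathbb P(E,\ g(Z)=0)\le C/A_1+CA_1/A_2^2.$$
This is at most $\gamma'$ for suitable $A_1$ and $A_2$.

When $g(z)=1$ we have $|x|\le A_2B+|\chi|$. Taking the norm over the batch,
$$\big\|g(z)(f-\tilde\psi)(x)\mathbf 1_E\big\|_{L^4}\le\Big(\frac{e\omega B(A_2+2\sqrt{A_1k})}k\Big)^k\le2^{-k}\le\gamma',$$
provided that $A$ is large.

Integrating over $z$ shows that $\mathbb E[\mathbf 1_E\|gf-\psi\|_{L^4}^4]\le C\gamma'$, where the inner norm is over $Z$. For small $\gamma'$, Markov's inequality and a union bound over $j$ finish the proof. $\square$

## F Proof of Lemma 3

*Proof.* It suffices to find a bounded function $G$ with
$$\int s^aH_yG\,ds=y\int s^aH_y\,ds\qquad(y=\pm1,\ 0\le a<K).\tag{7}$$
Indeed, define $c_0,c_1$ by $c_0\pm c_1=e^{\pm\tau'/2}(1\pm\beta)/2$, and set
$$P_y(s,b)=e^{-y\tau'b/2}\big(c_0+bc_1G(s)\big)H_y(s).$$
If $\tau',\beta\le1/(8+8\|G\|_\infty)$, the factor multiplying $H_y$ lies in $(0,1]$, which gives property 1. Property 2 follows from $H_+/H_-=e^{\tau s}$. Property 3 follows from (7), and its case $a=0$ shows that $P_y$ has mass one.

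**Case (a).** The finitely many functions $s^aH_y$ are linearly independent in $L^1$. Hence (7) has a solution in $L^\infty$.

**Case (b).** Fix $\alpha\in(1/r,1/2)$ and $M=8/\tau^2$. The function $\Phi(z)=\exp(-(M-z)^\alpha)$ is analytic off $[M,\infty)$ and satisfies $|\Phi(z)|\le\exp(-\cos(\pi\alpha)|M-z|^\alpha)$. Since $\cos(\pi\alpha)>0$, Cauchy's formula on a keyhole contour gives
$$z^a\Phi(z)=\frac1\pi\int_M^\infty\frac{s^a\operatorname{Im}\Phi(s+i0)}{s-z}\,ds\qquad(z\le0,\ a=0,1,\dots).$$
For a function $h$ on $(-\infty,0]$, define
$$\mathcal Bh(s)=\mathbf 1_{s\ge M}\frac{\operatorname{Im}\Phi(s+i0)}\pi\int_{-\infty}^0\frac{h(z)\,dz}{\Phi(z)(s-z)}.$$
With $\omega(s)=\mathbf 1_{s\ge M}\exp(-\cos(\pi\alpha)(s-M)^\alpha)$, we have
$$|\mathcal Bh(s)|\le\omega(s)\int|h(z)|e^{(M+|z|)^\alpha}dz.$$
Whenever this integral is finite, Fubini's theorem shows that $\mathcal Bh$ and $h$ have the same moments.

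Consider the equation
$$f=\mathcal B\big[z\mapsto2H_+(z)+e^{\tau z}f(-z)\big]\tag{8}$$
for functions supported on $[M,\infty)$, with the norm $\sup|f|/\omega$. Its linear part has norm at most
$$\int_M^\infty e^{-\tau z+(2z)^\alpha}dz\le\int_M^\infty e^{-\tau z/2}dz\le1/2.$$
Since $H_+$ is a density and $H_+(z)\le2e^{\tau z}$, its constant term has norm at most $2e^{4/\tau}+2$. So (8) has a solution with $|f|\le8e^{4/\tau}\omega$.

Put $G(s)=\operatorname{sgn}(s)\big(1+f(|s|)/H_+(|s|)\big)$. Then $H_+(1-G)$ equals $-f(s)$ for $s>0$, and $2H_+(s)+e^{\tau s}f(-s)$ for $s<0$. By (8), all its moments vanish. This is (7) for $y=1$, and reflection gives $y=-1$.

Finally, for $s\ge0$,
$$H_+(s)\ge H(s)\ge c\exp\big(-((s+1)/\tau)^{1/r}\big).$$
Because $\alpha>1/r$, this gives $\sup\omega/H_+\le\exp(\tau^{-C})$. Hence $\|G\|_\infty\le\exp(\tau^{-C})$ after enlarging $C$. $\square$

## G Proof of Lemma 4

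*Proof.* By property 2, the log-odds of $Y$ given all the latent variables is
$$-\tau_1b_0+\sum_{j=1}^J(\tau_js_j-\tau_{j+1}b_j)=\sum_{j=1}^J\tau_ja_j\langle v_j,X^{(j)}\rangle-\tau_{J+1}b_J.$$
This is a linear function of $X$. So (1) holds, with the stated first coordinate. Since $\tau_j\le2^{-j}$, we have $\|\theta^*\|_2\le2$.

By property 3, $s_j$ and $b_j$ are uncorrelated given $Y$. Thus $t_1,\dots,t_J,b_J$ are conditionally uncorrelated with unit variances. It follows that $\operatorname{Cov}(X\mid Y)=I$ and $\mathbb EXX^\top\succeq I$.

In case (a), $s_1$ has density at most $4\varphi$, and the moment bound follows from the triangle inequality.

In case (b), condition on $Y=y$. By property 3, the even moments of $\langle a,X\rangle$ are unchanged if each $s_j$ is drawn from $H_y$ independently of $b_j$. Such a variable can be written as $\epsilon_j(\xi'_j+\tau_j\zeta_j)$, where $\xi_j'$ is standard normal and the sign $\epsilon_j$ equals $1$ with probability $\sigma(y\tau_j(\xi'_j+\tau_j\zeta_j))$.

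The variables $\epsilon_j\xi'_j$ and the bits are now independent and uniformly sub-Gaussian, and their absolute means sum to at most $C$. For a unit vector $a$, they and the Gaussian parts of $X$ contribute at most $C\sqrt q$ to $\|\langle a,X\rangle\|_{L^q}$. The remaining terms contribute at most $C\sum_j\tau_j\|\zeta\|_{L^q}\le Cq^r$. All these constants depend only on $r$. $\square$

## H Proof of Lemma 5

Constants in this section may depend on the chain. The argument has three steps:

- bounding the overlap of any estimate with $v_j$ (using Lemma 6);
- deducing that the bits of level $j$ are nearly unpredictable;
- showing that $\log\Lambda_j$ concentrates.

For martingale differences $d_i$ and $q\ge2$, Burkholder's inequality gives $\|\sum d_i\|_{L^q}\le q(\sum\|d_i\|_{L^q}^2)^{1/2}$. Taking $q=n^{c_*}$ in Markov's inequality yields
$$\max_{i\le n}\|d_i\|_{L^q}\le Cq^{4r}\text{ for all }q\ge2\quad\Longrightarrow\quad\mathbb P\Big(\Big|\sum_{i\le n}d_i\Big|>n^{3/4}\Big)\text{ is negligible}.\tag{9}$$

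We also use the density, relative to $\varphi\otimes\varphi$, of a standard normal pair with correlation $R$:
$$\mathcal K_R(t,t')=\frac1{\sqrt{1-R^2}}\exp\Big(\frac{2Rtt'-R^2(t^2+t'^2)}{2(1-R^2)}\Big)\le\frac1{\sqrt{1-R^2}}\exp\Big(\frac{Rtt'}{1+|R|}\Big).$$

**Lemma 6.** *Let $t_1,\dots,t_n$ be independent and centered, with densities and with variances at most $C_0$. Let $v$ be an independent uniform unit vector in $\mathbb R^d$, and let $x_i=t_iv+(I-vv^\top)\xi_i$ with independent $\xi_i\sim N(0,I_d)$. If $n/d$ is small in terms of $C_0$, then every possibly randomized unit-vector estimator $\hat v(x_1,\dots,x_n)$ satisfies*
$$\mathbb P\Big(|\langle\hat v,v\rangle|>\rho,\ \sum_it_i^4\le C_0n\Big)\le3e^{-d\rho^4/8}.$$

*Proof.* Let $Q$ be the standard Gaussian law of the data. Let $F_v$ be the likelihood ratio given $v$, multiplied by $\mathbf 1\{\sum_i\langle v,x_i\rangle^4\le C_0n\}$.

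Put $R=\langle v,v'\rangle$ and $u_i=Rt_it_i'/(1+|R|)$, where $t'$ is an independent copy of $t$. When both fourth-moment constraints hold, $\sum u_i^2\le C_0nR^2$. Also $e^{u-u^2}\le1+u+u^2$ for all real $u$, and $\mathbb Eu_i=0$. The bound on $\mathcal K_R$ therefore gives
$$\mathbb E_Q[F_vF_{v'}]\le(1-R^2)^{-n/2}e^{C_0nR^2}\prod_i\mathbb Ee^{u_i-u_i^2}\le(1-R^2)^{-n/2}e^{CnR^2}.$$
For independent uniform $v,v'$, the density of $R$ is at most $\sqrt d(1-R^2)^{(d-3)/2}$. So for small $n/d$ and any $\lambda>0$,
$$\mathbb E_{v,v'}\big[\cosh(\lambda R)\,\mathbb E_QF_vF_{v'}\big]\le\sqrt d\int\cosh(\lambda R)e^{-dR^2/4}dR=2\sqrt\pi e^{\lambda^2/d}.$$

Let $\nu$ have density $F_v$ with respect to the uniform law, and let $\mathcal C=\{v:|\langle\hat v,v\rangle|>\rho\}$. For each integer $l\ge0$,
$$\iint\langle v,v'\rangle^{2l}d\nu\,d\nu=\Big\|\int v^{\otimes2l}d\nu\Big\|^2\ge\Big(\int\langle\hat v,v\rangle^{2l}d\nu\Big)^2\ge\rho^{4l}\nu(\mathcal C)^2.$$
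Summing the series for $\cosh$ gives $\cosh(\lambda\rho^2)\,\mathbb E_Q[\nu(\mathcal C)^2]\le2\sqrt\pi e^{\lambda^2/d}$. The probability to be bounded equals $\mathbb E_Q\nu(\mathcal C)$. Take $\lambda=d\rho^2/2$ and apply Cauchy–Schwarz. $\square$

*Proof of Lemma 5.* **Step 1.** Define $\tilde{\mathbb P}$ by drawing $\mathcal D_{j-1}$ as before, drawing $\mathbf b_{j-1}$ from $\pi_{j-1}$, and then generating level $j$ as before. On these variables, $d\mathbb P/d\tilde{\mathbb P}=\Lambda_{j-1}$.

Under $\tilde{\mathbb P}$, condition on $(\mathcal D_{j-1},\mathbf b_j)$. Then $v_j$ is uniform, and the $t_{j,i}$ are independent with bounded variances. By property 3, their means are $Y_i(\mu_j-\beta_{j-1})/a_j=0$. So Lemma 6 applies.

Under $\mathbb P$, the event $\sum_it_{j,i}^4>C_0n$ is negligible for a large constant $C_0$, by (9). Since level $j-1$ is $\eta$-hidden, every randomized estimator $\hat v(\mathcal D_j,\mathbf b_j)$ satisfies
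$$\mathbb P(|\langle\hat v,v_j\rangle|>\rho)\le3e^{n\eta-d\rho^4/8}+O(e^{-n^{c_*}})=O(e^{-n^{c_*}}).\tag{10}$$
The last step uses $d\rho^4\ge\max\{16n\eta,\,n^{1-2c_*}\}$.

**Step 2.** Fix a sample $i$. Let $\mathcal H$ be generated by $\mathcal D_{j-1}$, the pairs $(X_l^{(j)},b_{j,l})$ for $l\ne i$, and the bit $b_{j-1,i}$. Let $v,v'$ be independent draws from the posterior of $v_j$ given $\mathcal H$, and put $R=\langle v,v'\rangle$.

The pair $(v,v')$ has the law of $(v_j,v')$. Applying (10) once for each value of the extra bit $b_{j-1,i}$ shows that $\mathbb P(|R|>\rho)$ is negligible.

Define
$$e_i=\mathbb E[b_{j,i}\mid\mathcal H,X_i^{(j)}]-Y_i\beta_j,\qquad h(t)\,dt=\mathbb E\big[(b_{j,i}-Y_i\beta_j)\mathbf 1\{t_{j,i}\in dt\}\mid Y_i,b_{j-1,i}\big].$$
Given $\mathcal H$ and $v_j$, the pair $(s_{j,i},b_{j,i})$ still has law $P_{Y_i}$. Bayes' rule therefore gives
$$\mathbb E\big[|e_i|\mid\mathcal H\big]=\mathbb E_{x\sim N(0,I_d)}\Big|\mathbb E_v\Big[\frac h\varphi(\langle v,x\rangle)\,\Big|\,\mathcal H\Big]\Big|.\tag{11}$$
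By Lemma 3, $h$ is bounded, its moments of order less than $k$ vanish, and $\int|t|^k|h|\le(Ck^r)^k$.

Put $S=\rho^{-1/2}$, $h_S=h\mathbf 1_{[-S,S]}$ and $\chi=(Ck^r/S)^k$. Then
$$\|h-h_S\|_1\le\chi,\qquad\Big|\int t^ah_S\,dt\Big|\le\chi S^a\quad\text{for all integers }a\ge0.$$
For $a<k$, the second bound holds because the integral is the negative of the integral over $|t|>S$. For $a\ge k$, it follows from $|t|^a\le S^{a-k}|t|^k$ on $[-S,S]$.

Suppose that $|R|\le\rho$ and $|t'|\le S$. Since $\rho\to0$ and $\rho S^2=1$, the entire function $t\mapsto\mathcal K_R(t,t')$ is bounded by $C$ on the complex disc $|t|\le2S$. Its $a$-th Taylor coefficient is thus at most $C(2S)^{-a}$ in absolute value. Summing the series,
$$\Gamma(R):=\iint\mathcal K_R(t,t')h_S(t)h_S(t')\,dt\,dt'\le C\chi.$$
For arbitrary $R$, Cauchy–Schwarz gives $\Gamma(R)\le\int h_S^2/\varphi\le Ce^{1/(2\rho)}$. Splitting $h$ in (11) and applying Cauchy–Schwarz again,
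$$\mathbb E|e_i|\le\chi+(\mathbb E\,\Gamma(R))^{1/2}\le\chi+C\sqrt\chi+C\exp\Big(\frac1{4\rho}-\frac{n^{c_*}}2\Big).$$
Since $1/\rho\le n^{c_*/2}$ and $|e_i|\le2$, we obtain $\mathbb E|e_i|\le C\sqrt\chi+n^{-2}/3$ for large $p$.

The chain rule writes $\mathbb E\log\Lambda_j$ as the sum over $i$ of the expected Kullback–Leibler divergence between the law of $b_{j,i}$ given $(\mathcal D_j,b_{j,1},\dots,b_{j,i-1})$ and its law given $Y_i$. The difference $\bar e_i$ of their means is a conditional expectation of $e_i$. Each divergence is at most $\bar e_i^2/(1-\beta_j^2)\le3|\bar e_i|$. After enlarging $C$,
$$\mathbb E\log\Lambda_j\le3\sum_i\mathbb E|e_i|\le n\eta'.$$

**Step 3.** Let $Q$ give uniform labels, standard Gaussian blocks, and bits drawn from $\pi_j$. Then $\Lambda_j$ is the $Q$-density of $(\mathcal D_j,\mathbf b_j)$ divided by the $Q$-density of $\mathcal D_j$.

Let $\Xi$ denote either density. It has the form $\Xi=\mathbb E_{\mathbf v}\prod_iF_{\mathbf v}(z_i)$, where $\mathbf v=(v_1,\dots,v_j)$ and $z_i$ is the relevant part of sample $i$. By property 1,
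$$\log F_{\mathbf v}(z)\le C+\tfrac12\sum_{l\le j}\langle v_l,x^{(l)}\rangle^2.$$
Let $\Xi_{-i}$ be the same density with sample $i$ omitted, and put $W_i=\log(\Xi/\Xi_{-i})$. These quantities are invariant under rotations within blocks. We may therefore fix the true $\mathbf v$ without changing their laws, which makes the samples independent.

The function $e^{W_i}$ is the predictive $Q$-density of $z_i$. Hence $\mathbb Ee^{-W_i}\le1$ and $\mathbb E[e^{W_i}/F_{\mathbf v}(z_i)]\le1$. Together with the last display, these bounds give $\|W_i\|_{L^q}\le Cq^{2r}$.

Since $\Xi_{-i}$ does not involve $z_i$, the $i$-th Doob martingale difference of $\log\Xi$ is
$$\mathbb E[W_i\mid z_1,\dots,z_i]-\mathbb E[W_i\mid z_1,\dots,z_{i-1}].$$
By (9), each of the two log-densities is within $n^{3/4}$ of its mean, except with negligible probability. Thus $\log\Lambda_j\le n\eta'+2n^{3/4}$ except with negligible probability, as claimed. $\square$
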